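# Beyond the 1/(1+L) Guarantee for Network Revenue Management with Flexible Products

Claude

*Autonomous unpublished manuscript*

We study network revenue management with flexible products. A firm offers an assortment to each arriving customer, who chooses according to a substitutable choice model. Each purchase can be served through one of several routes, and a route uses at most $L$ resources. Zhu and Topaloglu (2022) give a policy that earns a $1/(1+L)$ fraction of the optimal total expected revenue. When $L$ is a prime power, no analysis against the fluid linear program can do better. We use a tighter linear program to improve the guarantee for every $L\ge2$, obtaining the fraction $1/(1+L-C\sqrt L)$ for an absolute constant $C>0$. As $L$ grows, our guarantee is $1/(L-\frac12\sqrt L+O(L^{1/3}))$, and it exceeds $1/L$ for all $L\ge68$. For $2\le L\le20$, the improvement is strict but numerically very small. Our policies assign a route at the time of purchase, whereas the optimal policy may wait until the end of the selling horizon. For fixed $L$, they run in polynomial time given an oracle for single-period assortment optimization.

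## 1. Introduction

A flexible product leaves the seller some freedom in how to deliver it. An airline may sell a trip without naming the connection, and a cleaning company may sell a morning visit without naming the hour. Each way of delivering the product is a route, which consumes capacity on several resources. The seller must decide what to offer as customers arrive, knowing that every sale restricts the routes available to the others.

We work in the model of Zhu and Topaloglu (2022), which allows nonstationary demand, general substitutable choice models and arbitrary capacities. Their main theorem gives a policy that earns at least a $1/(1+L)$ fraction of the optimal total expected revenue, where $L$ is the largest number of resources in a route. Their proof compares the policy with a fluid linear program. Ma et al. (2024) show that $1/(1+L)$ is the best possible fraction of that program when $L$ is a prime power, even without flexible products. A better guarantee therefore needs a better upper bound, along with a policy that can exploit it.

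**Contributions.** Our main result, Theorem 4.1, gives an explicit guarantee that exceeds $1/(1+L)$ for $L\ge21$, exceeds $1/L$ for $L\ge68$, and takes the form
$$\frac{1}{L-\frac12\sqrt L+O(L^{1/3})}$$
as $L$ grows. Theorem 6.1 uses a second policy to obtain a strict, though very small, improvement for every $L\ge2$. Together they give the guarantee $1/(1+L-C\sqrt L)$ for all $L\ge2$, where $C>0$ is an absolute constant. To our knowledge, these are the first improvements on $1/(1+L)$ that need no further assumptions on the network, the capacities or the arrivals. We claim no improvement for $L=1$.

Both policies commit to a route at the time of purchase, so the guarantees hold for any schedule of route assignments. For fixed $L$, they take polynomial time given an assortment optimization oracle, and they avoid the NP-complete feasibility check in Zhu and Topaloglu (2022). If integer programs may also be solved, as in that paper, then the work is polynomial in $L$ as well. The same proofs improve the $1/(1+L)$ prophet inequality for combinatorial auctions with bundles of size at most $L$, for buyers with independent types who arrive in a known order.

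The factor $1/(1+L)$ comes from charging each sale for every future sale that it blocks. This charge is too high whenever two sales block the same one. Our linear program requires the sales that conflict with any given sale to be a mixture of feasible allocations. The main technical step shows that if such a mixture has expected size within about $\sqrt L$ of the largest possible, then two *independent* draws from it contain many compatible pairs of sales. Our policy converts these pairs into revenue.

**Related Literature.** The guarantee $1/(1+L)$ is due to Ma et al. (2020) for inflexible products and Correa et al. (2022) for combinatorial auctions. MacRury et al. (2026) extend it to matchoids, calibrating surpluses through a potential function, as we also do. The closest work on improving it is Ma et al. (2024), who beat $1/(1+L)$ for $L$-partite networks and for independently arriving requests. The latter setting excludes a customer who chooses among several products. Our Section 6 builds on their idea of bounding the probability that two resources are both used. For independently arriving requests and $L=2$, Ru et al. (2026) obtain $0.3718$. Aminian et al. (2026) give guarantees that approach one as capacities grow.

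Our problem contains set packing, so polynomial-time policies cannot improve the order $1/L$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$; see Lee et al. (2025). Chan and Lau (2012) use local constraints to strengthen the linear program for offline set packing.

We borrow several tools. Replacing simulated sales by real ones through Gibbs updates is the simulate-then-replace method of Aminian et al. (2026). Lemma 5.4 is a local occupancy inequality in the sense of Davies et al. (2020). Liu et al. (2024) show how to use such inequalities before a Markov chain has mixed; see also Davies and Tan (2026). Lemma 3.2 is a form of the sub-assortment sampling of Feng et al. (2022). We prove the versions that we need.

**Organization.** Section 2 states the problem, and Section 3 gives the linear program. Section 4 presents the policy and the main theorem, which we prove in Section 5. Section 6 treats short routes, and Section 7 concludes.

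## 2. Problem Formulation

Resource $i\in\mathcal L$ has $c_i\ge1$ units. Product $j\in\mathcal J$ has revenue $f_j\ge0$ and a set of routes $\mathcal R_j$. Route $p$ uses one unit of each resource in $A_p$, where $|A_p|\le L$.

One customer arrives in each period $t\in\mathcal T=\{1,\dots,T\}$. If offered $S\subseteq\mathcal J$, she buys product $j$ with probability $\phi_{jt}(S)$, independently of the past. She buys at most one product, and $\phi_{jt}(S)=0$ for $j\notin S$. As in Zhu and Topaloglu (2022), we assume substitutability: $\phi_{jt}(S)\ge\phi_{jt}(S')$ whenever $j\in S\subseteq S'$.

By the end of the horizon, every purchase must be assigned a route without exceeding the capacities. We write $\mathsf{OPT}$ for the optimal total expected revenue when all assignments may wait until then. Requiring earlier assignments can only lower this value. At most $T$ sales occur, so we may assume that $c_i\le T$.

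For statements on running time, we assume that the data are rational and that choice probabilities can be evaluated. We also assume an *assortment oracle* that maximizes $\sum_j w_j\,\phi_{jt}(S)$ over $S$ for given weights $w_j$. The policy of Zhu and Topaloglu (2022) solves the same assortment problems.

## 3. Linear Programming Approximation

We distinguish the individual units of each resource. A *booking* $b=(t,j,p,U_b)$ consists of a period, a product, a route $p\in\mathcal R_j$, and a set $U_b$ containing one unit of each resource in $A_p$. Its revenue is $f_b=f_j$. Let $\mathcal B$ be the set of all bookings, $\mathcal B_t$ those of period $t$, and $\mathcal B_{jt}$ those of product $j$ and period $t$.

We call units and periods *points*. The *footprint* of $b$ is $V_b=U_b\cup\{t\}$, which has at most $L+1$ points. Two bookings are *compatible* if their footprints are disjoint, and a *packing* is a set of pairwise compatible bookings. Let $N(b)=\{a:V_a\cap V_b\ne\varnothing\}$, which includes $b$. Let $\mathcal P_b$ be the collection of packings contained in $N(b)$. The members of such a packing contain different points of $V_b$, so there are at most $L+1$ of them. Consider the linear program
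$$\begin{aligned}
\max\quad&\sum_{b\in\mathcal B}f_b\,x_b\\
\text{st}\quad&\sum_{b\in\mathcal B_{jt}}x_b\le\sum_{S\subseteq\mathcal J}\phi_{jt}(S)\,h_t(S)\quad\forall\,j,t,&&\sum_{S\subseteq\mathcal J}h_t(S)=1\quad\forall\,t,\\
&\sum_{M\in\mathcal P_b:\,a\in M}y_b(M)=x_a\quad\forall\,b,\ a\in N(b),&&\sum_{M\in\mathcal P_b}y_b(M)=1\quad\forall\,b,
\end{aligned}\tag{1}$$
with all variables nonnegative. Here $h_t(S)$ is the probability of offering $S$ in period $t$, and $x_b$ is the probability of making booking $b$. The last line says that, on each set $N(b)$, the values $x_a$ are the inclusion probabilities of a random packing.

**Lemma 3.1 (Upper Bound)** *The optimal objective value of (1) is at least $\mathsf{OPT}$.*

Fix an optimal solution and let $Z=\sum_bf_b\,x_b$. We may assume that $Z>0$. Discard the bookings with $x_b=0$, let $n$ be the number that remain, and write $x(H)=\sum_{b\in H}x_b$. The constraints imply
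$$x(N(b))\le L+1,\qquad x(\{a:v\in V_a\})\le1\tag{2}$$
for every booking $b$ and point $v$. The next lemma lets us describe a policy through its booking probabilities. Both lemmas are proved in Appendix A.

**Lemma 3.2 (Booking Probabilities)** *Suppose that $0\le z_b\le x_b$ for all $b\in\mathcal B_t$. There is a randomized choice of assortment and route under which period $t$ results in booking $b$ with probability exactly $z_b$ for each $b\in\mathcal B_t$, and in no sale otherwise.*

## 4. Approximate Policy

Suppose that $L\ge4$. The policy has three tuning parameters: an integer $k$ with $2\le k\le\sqrt L$, a rational $\kappa>0$, and a rational accuracy $\epsilon\in(0,1)$. Define
$$D=\frac{L^2-(L+2-k)\,k\,(k-1)}{L+k},\qquad G=k-\frac{k^2}{2\kappa D},\qquad\rho=L+2-\frac{G}{2+\kappa}.\tag{3}$$
The range of $k$ ensures that $D>0$. We also use
$$\omega=L+1-G,\qquad\lambda=1+\frac{\omega}{2+\kappa},\qquad\theta=\frac{1+\kappa}{2+\kappa},\qquad\eta=\frac{\epsilon}{6n^2\rho},\qquad\xi=\eta Z.$$
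Note that $\lambda>1$, $\frac12<\theta<1$ and $\rho=\lambda+\theta\,(L+1)$.

We first calibrate a surplus $\gamma_b\ge0$ for each booking. Define the residual
$$r_b=\lambda\,\gamma_b-x_b\Big(f_b-\theta\sum_{a\in N(b)}\gamma_a\Big).\tag{4}$$
The term in parentheses is the revenue of $b$ net of an opportunity cost. In Zhu and Topaloglu (2022), the multiplier on the opportunity cost is at least one. Ours is below one, because blocked sales will be shared. Starting from $\gamma_b=x_bf_b/\lambda$, we repeat the following steps, one booking at a time, until neither applies.

- If $r_b<-\xi$, then increase $\gamma_b$ by $\xi/(\lambda+1)$.
- If $r_b>\xi$ and $\gamma_b\ge\xi$, then decrease $\gamma_b$ by $\xi/(\lambda+1)$.

The policy uses only the bookings in $\mathcal K=\{b:\gamma_b\ge\xi\}$. Its state is a packing $I\subseteq\mathcal K$. An *update* for period $t$ has two steps.

- Remove the booking of period $t$ from $I$, if there is one. Let $F$ be the set of bookings in $\mathcal K\cap\mathcal B_t$ that are compatible with all remaining members of $I$.
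- Add at most one booking to $I$, choosing $b\in F$ with probability $x_b/(1+x(F))$.

A *pass* performs the updates for $t=1,\dots,T$ in order. Let $Q=\lceil2T^2/\eta^2\rceil$. Before the selling horizon, we start from $I=\varnothing$ and simulate a number of passes drawn uniformly from $\{0,\dots,Q-1\}$. We then perform one more pass with the real customers, using Lemma 3.2 for the second step of each update.

During the real pass, $I$ contains all sales made so far, along with simulated bookings for later periods. Since $I$ is always a packing, the policy is feasible.

**Theorem 4.1 (Performance Guarantee)** *For $L\ge4$ and tuning parameters as above, the approximate policy has total expected revenue at least $(1-\epsilon)\,\mathsf{OPT}/\rho$. We can choose $k$ and $\kappa$ so that $\rho<L+1$ for $L\ge21$, $\rho<L$ for $L\ge68$, and $\rho\le L-\frac12\sqrt L+O(L^{1/3})$ as $L\to\infty$.*

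For example, $L=100$, $k=8$ and $\kappa=\frac12$ give $\rho<99.4$, compared with $1+L=101$. Appendix B bounds the running time.

The proof compares both $Z$ and the revenue of the policy with $\Gamma=\sum_{b\in\mathcal K}\gamma_b$. Up to errors controlled by $\eta$, we first show that $Z\le\rho\,\Gamma$, and then that the policy earns at least $\Gamma$.

## 5. Performance Guarantee

We begin with the calibration and the first comparison.

**Proposition 5.1 (Bound on the Benchmark)** *The calibration stops within $2/\eta^2$ steps. At that point, $r_b\le\xi$ for all $b\in\mathcal K$, and $\Gamma\ge Z/\rho-2n\xi$.*

*Proof:* The steps keep $\gamma$ nonnegative. Consider the nonnegative function
$$\Phi(\gamma)=\sum_b\frac{(\lambda\gamma_b-x_bf_b)^2}{2\lambda x_b}+\frac\theta2\sum_b\sum_{a\in N(b)}\gamma_a\gamma_b.$$
Its initial value is at most $Z^2/(2\lambda^2)$. Its first derivative in $\gamma_b$ is $r_b/x_b$, and its second derivative is $\lambda/x_b+\theta\le(\lambda+1)/x_b$. Each step therefore reduces $\Phi$ by at least $\xi^2/(2(\lambda+1)x_b)\ge\xi^2/(2(\lambda+1))$. The number of steps is at most $(\lambda+1)Z^2/(\lambda\xi)^2\le2/\eta^2$.

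At termination, $r_b\le\xi$ for $b\in\mathcal K$, and $r_b\ge-\xi$ for all $b$. Adding the latter inequalities and using (2) gives
$$Z\le\sum_b\gamma_b\,\big(\lambda+\theta\,x(N(b))\big)+n\xi\le\rho\,(\Gamma+n\xi)+n\xi.$$
The result follows because $\rho\ge1$. ■

The second comparison takes three lemmas. The first is the source of the $\sqrt L$ term. It counts pairs of points in two ways, in the spirit of the classical bound on the number of mutually orthogonal Latin squares.

**Lemma 5.2 (Independent Packings)** *Let $M$ and $M'$ be independent and identically distributed packings, each with exactly $m=L+2-k$ bookings. The expected number of compatible pairs $(a,b)\in M\times M'$ is at least $D$.*

*Proof:* Let $s_{ab}=|V_a\cap V_b|$. We bound $X=\mathbb E\sum_{a\in M}\sum_{b\in M'}s_{ab}(s_{ab}-1)$ from both sides. For $a\in M$, define
$$d_a=|\{b\in M':s_{ab}=0\}|,\qquad e_a=\sum_{b\in M'}(s_{ab}-1)^+,\qquad u_a=L+1-\sum_{b\in M'}s_{ab}.$$
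Since $M'$ is a packing, we have $u_a\ge0$ and $e_a\le L$. The identity $\sum_{b\in M'}s_{ab}=m-d_a+e_a$ gives $e_a=k-1+d_a-u_a$. Therefore,
$$\sum_{b\in M'}s_{ab}(s_{ab}-1)\le e_a(e_a+1)\le k\,e_a+L\,d_a=k(k-1)+(L+k)\,d_a-k\,u_a.$$
Let $d=\mathbb E\sum_{a\in M}d_a$, which is the quantity in the lemma, and let $u=\mathbb E\sum_{a\in M}u_a$. We obtain
$$X\le m\,k(k-1)+(L+k)\,d-k\,u.\tag{5}$$

For the lower bound, let $\ell_v$ be the probability that some footprint in $M$ contains point $v$. Let $\ell_{vw}$ be the probability that a single footprint in $M$ contains both $v$ and $w$. Sums over $v\ne w$ below are over ordered pairs. By independence,
$$X=\sum_{v\ne w}\ell_{vw}^2,\qquad\bar s:=\sum_v\ell_v^2=\mathbb E\sum_{a\in M}\sum_{b\in M'}s_{ab}=m(L+1)-u.$$
Footprints are nonempty, so $\bar s>0$. Since $\mathbb E\sum_{a\in M}\sum_{v\in V_a}\ell_v=\bar s$, the Cauchy–Schwarz inequality and $\ell_v\le1$ give
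$$\sum_{v\ne w}\ell_{vw}\,\ell_v\ell_w=\mathbb E\sum_{a\in M}\Big(\sum_{v\in V_a}\ell_v\Big)^2-\sum_v\ell_v^3\ge\frac{\bar s^2}{m}-\bar s.$$
Expanding $\sum_{v\ne w}(\ell_{vw}-L\,\ell_v\ell_w/\bar s)^2\ge0$ and using $\sum_{v\ne w}\ell_v^2\ell_w^2\le\bar s^2$, we get
$$X\ge2L\Big(\frac{\bar s}{m}-1\Big)-L^2=L^2-\frac{2L}{m}\,u.\tag{6}$$
By (5) and (6), we have $(L+k)\,d\ge L^2-m\,k(k-1)+(k-2L/m)\,u$. The last term is nonnegative because $mk-2L=(k-2)(L-k)\ge0$. ■

For a set $H$ of bookings, let $W(H)$ be the sum of $x_ax_{a'}$ over all unordered compatible pairs $\{a,a'\}\subseteq H$. The next lemma uses the packing constraints of (1).

**Lemma 5.3 (Compatible Pairs)** *For every booking $b$ and every $H\subseteq N(b)$, we have $x(H)-\kappa\,W(H)\le\omega$.*

*Proof:* Draw a packing from $y_b$ and intersect it with $H$ to obtain $\widetilde M$. Let $q$ be the probability that $|\widetilde M|\ge L+2-k$. Since $|\widetilde M|\le L+1$,
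$$x(H)=\mathbb E|\widetilde M|\le L+1-k+kq.$$
If $q>0$, condition on $|\widetilde M|\ge L+2-k$ and keep exactly $L+2-k$ members. The resulting packing contains each $a\in H$ with probability at most $x_a/q$. Lemma 5.2 then gives $D\le2W(H)/q^2$. Thus $W(H)\ge Dq^2/2$, which also holds when $q=0$. It follows that
$$x(H)-\kappa\,W(H)\le L+1-k+kq-\frac{\kappa Dq^2}{2}\le L+1-k+\frac{k^2}{2\kappa D}=\omega.\qquad■$$

Now fix the number of simulated passes. Let $\nu_0$ be the distribution of $I$ at the start of the real pass, and let $\nu_t$ be its distribution after period $t$. Define
$$\Delta=\sum_{t\in\mathcal T}\|\nu_t-\nu_{t-1}\|_1,\qquad P_b=\nu_0\{I:I\cap N(b)=\varnothing\}.$$
Thus $\Delta$ measures how much the distribution moves during the pass, and $P_b$ is the probability that $b$ can be added to the initial state.

**Lemma 5.4 (Local Occupancy)** *For every $b\in\mathcal K$,*
$$\lambda P_b+\theta\sum_{a\in N(b)\cap\mathcal K}x_aP_a\ge1-2n^2\Delta.$$

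*Proof:* Write $I+a$ for $I\cup\{a\}$. If $a\in\mathcal K\cap\mathcal B_t$ and $I\cap N(a)=\varnothing$, then the update rule gives
$$\nu_t(I+a)=x_a\,\nu_t(I).\tag{7}$$
For fixed $a$, the packings $I$ and $I+a$ in these identities are all distinct. Since $x_a\le1$ and $\|\nu_t-\nu_0\|_1\le\Delta$, we get
$$\sum_{I:\,I\cap N(a)=\varnothing}\big|\nu_0(I+a)-x_a\,\nu_0(I)\big|\le\Delta\qquad\forall\,a\in\mathcal K.\tag{8}$$

Let $Y=|I\cap N(b)|$, where $I$ is drawn from $\nu_0$. For a packing $I$ that misses $N(b)$, let $H_I=\{a\in N(b)\cap\mathcal K:I\cap N(a)=\varnothing\}$. Each state with $Y=1$ arises uniquely by adding a member of $H_I$ to such an $I$. Each state with $Y=2$ arises uniquely by adding a compatible pair from $H_I$. Applying (8) once for each booking and twice for each pair yields
$$\mathbb P\{Y=1\}\le\sum_I\nu_0(I)\,x(H_I)+n\Delta,\qquad\mathbb P\{Y=2\}\ge\sum_I\nu_0(I)\,W(H_I)-n^2\Delta,$$
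where the sums are over packings that miss $N(b)$. Since $\theta>\frac12$, states with $Y\ge3$ contribute nonnegatively to $\mathbb E\{\theta Y-1\}$. Hence
$$\lambda P_b+\theta\,\mathbb EY-1\ge\frac{\omega\,\mathbb P\{Y=0\}-\mathbb P\{Y=1\}+\kappa\,\mathbb P\{Y=2\}}{2+\kappa}\ge-\frac{(n+\kappa n^2)\,\Delta}{2+\kappa}\ge-n^2\Delta,$$
where the second inequality applies Lemma 5.3 to each $H_I$. Finally, (8) gives $\mathbb EY\le\sum_{a\in N(b)\cap\mathcal K}x_aP_a+n\Delta$. ■

**Proposition 5.5 (Bound on the Policy)** *The total expected revenue of the approximate policy is at least $(1-2n^2\eta)\,\Gamma-n\xi-\eta Z$.*

*Proof:* Keep the number of simulated passes fixed. By (7), the policy sells $b\in\mathcal K\cap\mathcal B_t$ with probability $x_b\,\nu_t\{I\cap N(b)=\varnothing\}\ge x_b(P_b-\Delta)$. Its expected revenue is therefore at least
$$\begin{aligned}
\sum_{b\in\mathcal K}f_bx_bP_b-\Delta Z
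&\overset{(a)}{\ge}\sum_{b\in\mathcal K}P_b\Big(\lambda\gamma_b+\theta x_b\sum_{a\in N(b)\cap\mathcal K}\gamma_a\Big)-n\xi-\Delta Z\\
&\overset{(b)}{=}\sum_{b\in\mathcal K}\gamma_b\Big(\lambda P_b+\theta\sum_{a\in N(b)\cap\mathcal K}x_aP_a\Big)-n\xi-\Delta Z\\
&\overset{(c)}{\ge}(1-2n^2\Delta)\,\Gamma-n\xi-\Delta Z.
\end{aligned}$$
Here $(a)$ uses $r_b\le\xi$ and $\gamma\ge0$, $(b)$ holds because $a\in N(b)$ if and only if $b\in N(a)$, and $(c)$ is Lemma 5.4.

It remains to show that the average of $\Delta$ over the $Q$ possible numbers of simulated passes is at most $\eta$. Let $\mu$ be the distribution on packings in $\mathcal K$ with $\mu(I)$ proportional to $\prod_{b\in I}x_b$. An update for period $t$ resamples $I$ from $\mu$ conditionally on $I\setminus\mathcal B_t$. Suppose that it changes the distribution of the state from $\nu$ to $\nu'$. The ratio $\nu'/\mu$ depends only on $I\setminus\mathcal B_t$, which has the same law under $\nu$ and $\nu'$. Relative entropy therefore satisfies
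$$\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu'\|\mu)=\mathrm{KL}(\nu\|\nu')\ge\tfrac12\|\nu-\nu'\|_1^2,$$
where the last step is Pinsker's inequality.

At the empty initial state, the relative entropy is $-\ln\mu(\varnothing)\le\sum_b\ln(1+x_b)\le T$, by (2). Over the $QT$ updates in the first $Q$ passes, the squared distances thus add up to at most $2T$. By the Cauchy–Schwarz inequality, the distances add up to at most $T\sqrt{2Q}$. The average of $\Delta$ is at most $T\sqrt{2/Q}\le\eta$. ■

**Proof of Theorem 4.1:** We have $2n^2\eta<1$ and $\xi=\eta Z$. By Propositions 5.1 and 5.5, the policy earns at least
$$(1-2n^2\eta)\Big(\frac Z\rho-2n\eta Z\Big)-(n+1)\,\eta Z\ge\frac Z\rho-6n^2\eta Z=(1-\epsilon)\,\frac Z\rho.$$
Lemma 3.1 gives $Z\ge\mathsf{OPT}$, which proves the first statement.

With $k=4$ and $\kappa=1$, the inequality $\rho<L+1$ is equivalent to $D>8$, or $L^2-20L-8>0$. This holds for $L\ge21$. With $k=6$ and $\kappa=\frac12$, the inequality $\rho<L$ is equivalent to $D>36$, or $L^2-66L-96>0$. This holds for $L\ge68$.

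For large $L$, take $\kappa=1/\lceil L^{1/6}\rceil$ and $k=\lfloor(1-\kappa)\sqrt L\rfloor$. Then $D\ge(L^2-Lk^2)/(2L)\ge\kappa L/2$, so
$$G\ge(1-\kappa)\sqrt L-1-\kappa^{-2}=\sqrt L-O(L^{1/3}).$$
Substituting in (3) gives $\rho\le L-\frac12\sqrt L+O(L^{1/3})$. ■

## 6. Short Routes

The analysis above treats each period as an extra resource. This is why (3) starts from $L+2$, a loss that it does not recover when $L$ is small. We now give a second policy, based on the same solution of (1), that improves on $1/(1+L)$ for every $L\ge2$.

Let $N^-(b)$ and $N^+(b)$ be the bookings that share a unit with $b$ and belong to strictly earlier and strictly later periods, respectively. By (2), $x(N^-(b))\le|U_b|\le L$. Working backward in time, in the manner of Ma et al. (2020) and Zhu and Topaloglu (2022), compute
$$\pi_b=\sum_{a\in N^+(b)}\beta_a,\qquad\beta_b=x_b\,(f_b-\pi_b)^+.$$
Set $\sigma=1/(8L)$, and call $b$ *late* if $x(N^-(b))>L-\sigma$.

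Given rates $q_b\in[0,1]$, consider the rule that, in period $t$, sells each $b\in\mathcal B_t$ whose units are all unused with probability $q_bx_b$. Lemma 3.2 implements this rule. We use two sets of rates.

- In the first, $q_b=1$ if $\beta_b>0$, and $q_b=0$ otherwise.
- In the second, $q_b=1$ if $b$ is late, and $q_b=\sigma$ otherwise.

Before the horizon, the policy picks the second set with probability $\tau=\sigma/(2(L+1))$ and the first set otherwise.

**Theorem 6.1 (Performance Guarantee for Short Routes)** *For every $L\ge2$, this policy has total expected revenue at least $(1+\delta_L)\,\mathsf{OPT}/(1+L)$, where $\delta_L=1/(16^{L+3}L^3(L+1))$.*

*Proof:* Let $B=\sum_b\beta_b$, and let $B_0$ be the part of this sum from bookings that are not late. Let $\Lambda=\sum_bx_b(\pi_b-f_b)^+$ and $\Xi=\sigma B_0+\Lambda$. Writing $f_b=(f_b-\pi_b)+\pi_b$ gives
$$Z=\sum_b\beta_b\,\big(1+x(N^-(b))\big)-\Lambda\le(L+1)B-\Xi.\tag{9}$$
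Fix a set of rates, and let $Y_b$ be the number of sales in $N^-(b)$. Booking $b$ is sold with probability $q_bx_b\,\mathbb P\{Y_b=0\}$. The same decomposition of $f_b$ shows that the expected revenue is at least
$$\sum_b\beta_b\,\big(q_b\,\mathbb P\{Y_b=0\}+\mathbb EY_b\big)-\sum_bq_bx_b\,(\pi_b-f_b)^+.\tag{10}$$
Under the first set of rates, this is at least $B$.

Under the second set, we claim that $\mathbb P\{Y_b\ge2\}\ge\zeta:=\sigma^2\,16^{-L}/4$ for every late $b$. The sales have the same law as in the following process. Each period independently draws at most one candidate, equal to $a$ with probability $q_ax_a$. The candidate is sold if its units are unused.

Consider a unit that appears in a late booking, and the first period in which it does. The bookings of earlier periods that use this unit have total $x$-value above $1-\sigma$, since the other units contribute at most $L-1$. By (2), the late bookings that use it have total $x$-value below $\sigma$. Hence, for any unit, the sum of $q_ax_a$ over the bookings that use it is at most $2\sigma$.

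Two compatible bookings $a$ and $a'$ belong to different periods. They are both sold if both are candidates and no candidate of another period uses any of their at most $2L$ units. Therefore,
$$\mathbb P\{a\text{ and }a'\text{ are sold}\}\ge\sigma^2x_ax_{a'}\,(1-4L\sigma)=\tfrac12\,\sigma^2x_ax_{a'}.\tag{11}$$

Fix a late $b$. Draw a packing from $y_b$ and intersect it with $N^-(b)$ to obtain $M$. We have $|M|\le|U_b|\le L$ and $\mathbb E|M|>L-\sigma$. Thus $|U_b|=L$, and $|M|=L$ with probability at least $1-\sigma\ge\frac{15}{16}$. On this event, any two distinct units of $U_b$ lie in different members of $M$.

We use a random partition, as in proofs of set-pair inequalities of the type of Bollobás (1965). Fix distinct units $v,w\in U_b$. Color $v$ red and $w$ blue, and color every other point by an independent fair coin. Let $H_{\rm red}$ consist of the bookings in $N^-(b)$ whose footprints contain $v$ and are entirely red. Define $H_{\rm blue}$ likewise with $w$.

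The packing $M$ meets both sets with probability at least $\frac{15}{16}4^{-L}$. For some fixed coloring, $x(H_{\rm red})$ and $x(H_{\rm blue})$ are therefore both at least this number. Every pair in $H_{\rm red}\times H_{\rm blue}$ is compatible. At most one such pair is sold, because $v$ and $w$ are each used at most once. Adding (11) over these pairs gives $\mathbb P\{Y_b\ge2\}\ge\frac12\sigma^2(\frac{15}{16})^216^{-L}\ge\zeta$, which proves the claim.

Since $\mathbb P\{Y_b=0\}+\mathbb EY_b\ge1+\mathbb P\{Y_b\ge2\}$, the value of (10) under the second set of rates is at least
$$(1+\zeta)(B-B_0)-\Lambda\ge(1+\zeta)B-2\,\Xi/\sigma.$$
Averaging over the two sets of rates and using (9), the policy earns at least
$$(1+\tau\zeta)B-\frac{\Xi}{L+1}\ge(1+\tau\zeta)\,\frac{Z}{L+1}.$$
Finally, $\tau\zeta=\delta_L$ and $Z\ge\mathsf{OPT}$. ■

**Corollary 6.2 (All Route Lengths)** *There is an absolute constant $C>0$ such that, for every $L\ge2$, one of our two policies has total expected revenue at least $\mathsf{OPT}/(1+L-C\sqrt L)$.*

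*Proof:* With $\epsilon=1/L$, Theorem 4.1 gives the result with $C=\frac14$ for all sufficiently large $L$. Theorem 6.1 gives a positive constant for each of the finitely many other values of $L$. Take the smallest of these constants. ■

The guarantees also hold for combinatorial auctions in which buyers arrive in a known order, have independent types with known finite distributions, and want bundles of at most $L$ items. A booking is then a buyer, a type and a bundle, and $f_b$ is the value of the bundle to that type. In the first constraint of (1), the right side becomes the probability that buyer $t$ has type $j$. The allocation that is optimal in hindsight gives a feasible solution, as in Appendix A. For Lemma 3.2, we observe the type and pick each booking $b$ of that type with probability $z_b$ divided by the probability of the type. The remaining proofs are unchanged, so the guarantees hold against the expected optimal welfare in hindsight.

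## 7. Conclusions

For every $L\ge2$, the guarantee $1/(1+L)$ can be improved in the full model of network revenue management with flexible products, and the reduction in the denominator grows at least in proportion to $\sqrt L$. Our analysis leaves three questions open. The gain for $2\le L\le20$ is too small to matter numerically, and a sizable one for $L=2$ would be useful in airline applications. We do not know whether $\sqrt L$ is the right order of the gain against program (1). Lastly, our policies never revise a route, so a policy that delays its assignments may admit a better guarantee.

## Appendix A: Properties of the Linear Program

**Proof of Lemma 3.1:** Run an optimal policy. After it has assigned all routes, give distinct units to the purchases that use each resource. This produces a random packing $M^*$ with expected revenue $\mathsf{OPT}$. Let $x_b=\mathbb P\{b\in M^*\}$, let $y_b$ be the law of $M^*\cap N(b)$, and let $h_t(S)$ be the probability that the policy offers $S$ in period $t$. The probability of selling $j$ in period $t$ is $x(\mathcal B_{jt})$, and it is at most $\sum_S\phi_{jt}(S)\,h_t(S)$. The other constraints hold by construction. ■

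**Proof of Lemma 3.2:** Let $\bar z_j=\sum_{b\in\mathcal B_{jt}}z_b$ and $\bar\phi_j=\sum_S\phi_{jt}(S)\,h_t(S)$, so that $\bar z_j\le\bar\phi_j$. Draw $S$ from $h_t$. Give product $j$ the target $g_j=\phi_{jt}(S)\,\bar z_j/\bar\phi_j\le\phi_{jt}(S)$, with $0/0=0$.

In round $\ell=1,2,\dots$, let $S_\ell\subseteq S$ be the set of products whose remaining target is positive, and stop if it is empty. By substitutability, $\phi_{jt}(S_\ell)\ge\phi_{jt}(S)>0$ for $j\in S_\ell$. Subtract $w_\ell\,\phi_{jt}(S_\ell)$ from each remaining target, where $w_\ell$ is the largest weight that keeps all of them nonnegative. Each round removes a product, so there are at most $|\mathcal J|$ rounds.

A product $j$ in the last nonempty set belongs to all earlier ones. Hence $g_j=\sum_\ell w_\ell\,\phi_{jt}(S_\ell)\ge\phi_{jt}(S)\sum_\ell w_\ell$, which gives $\sum_\ell w_\ell\le1$. Offer $S_\ell$ with probability $w_\ell$, and offer nothing otherwise. Given $S$, product $j$ is sold with probability $g_j$, so its overall sale probability is $\bar z_j$. When $j$ is sold, use booking $b\in\mathcal B_{jt}$ with probability $z_b/\bar z_j$. ■

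## Appendix B: Running Time

Since $c_i\le T$, we have $|\mathcal B|\le T^{L+1}\sum_j|\mathcal R_j|$. Also, $|\mathcal P_b|\le(|\mathcal B|+1)^{L+1}$. For fixed $L$, program (1) thus has polynomially many constraints, and polynomially many variables other than $h_t(S)$. The assortment oracle separates the dual constraints of the variables $h_t(S)$. By the equivalence of separation and optimization (Grötschel et al. 1988), we can find an optimal solution with polynomial support in polynomial time.

Given this solution, the policy in Section 4 takes at most $2/\eta^2$ calibration steps and $QT$ updates. For the tuning parameters in the proof of Theorem 4.1, both numbers are polynomial in $n$, $T$, $L$ and $1/\epsilon$. The policy in Section 6 takes one backward recursion. The construction in Lemma 3.2 is also polynomial.

If integer programs may be solved, then $L$ need not be fixed. Replace the distributions $y_b$ in (1) by a single distribution over all packings, and substitute for $x$. The new program has $T|\mathcal J|+T+1$ constraints, and the proof of Lemma 3.1 shows that its value is at least $\mathsf{OPT}$. Separating the dual constraints for the packings amounts to choosing at most one product and route per period, subject to the capacities, so as to maximize a linear objective. This is an integer program of polynomial size.

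An optimal solution with polynomial support has polynomially many bookings with $x_b>0$. Restricting its distribution to each $N(b)$ gives a feasible solution of (1). Our analysis uses only this feasibility and $Z\ge\mathsf{OPT}$, so both theorems apply to that solution.
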